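# On the Short-Window Spectrum of Scale-Limited Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the eigenvalues of the scale-limited time-concentrated operator as the observation window shrinks to a point. The scaling function is assumed to be real and compactly supported, with linearly independent translates. For almost every window position, the nonzero eigenvalues obey power laws. The exponents come from the reproduced polynomials and from the Lyapunov exponents of two matrices built from the reduced filter. It is proved that every Lyapunov exponent occurs exactly $d$ times, where $d$ is the greatest common divisor of the degrees present in the reduced filter. In particular, the Lyapunov exponents of every orthonormal filter are pairwise distinct. The proof finds a hypergeometric group inside the group generated by the two matrices. When $d=1$, the commutator subgroup of the latter is Zariski dense in the special linear group, except for explicitly characterized symmetric filters, for which it is dense in a symplectic group. We also obtain a central limit theorem for eigenvalues with unrepeated Lyapunov exponents, and identify what can be recovered from a short noisy segment.

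## 1 Introduction

The difficulty of extrapolating a signal is measured by the eigenvalues of a time-concentrated operator. For band-limited signals observed on a window of length $2T$, they satisfy $\lambda_k\sim C_kT^{2k+1}$ as $T\to0$ [17]. Every eigenvalue has its own rate, so the components of a short segment sink below the noise one at a time.

Xia, Kuo and Zhang [18] and Lin and Kuo [11] replaced the band-limited model by a wavelet subspace. Lin and Kuo described the reconstructable subspace and the regularized solution through the eigensystem of the corresponding operator, but did not determine the sizes of the eigenvalues. Two questions arise. Does each eigenvalue still have its own rate? Is there an analogue of the constants $C_k$? Taylor expansion cannot settle them, since a compactly supported scaling function has limited smoothness.

The local behavior of such a function is governed by products of two matrices, as in the work of Daubechies and Lagarias [5]. Protasov related their leading Lyapunov exponent to local regularity almost everywhere [14], and found all their kernels and common invariant subspaces [15]. Irreducibility has since been used in the study of constant local regularity [16] and of wavelet packets [13]. Our questions involve all the Lyapunov exponents, and irreducibility does not prevent these from coinciding. The criterion of Gol'dsheid and Margulis [7] requires the Zariski closure of the group generated by the matrices. To our knowledge, neither this closure nor the multiplicities have been determined before.

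In this research we answer both questions for real, compactly supported scaling functions with linearly independent translates, at almost every window position. We find the exact multiplicity of the Lyapunov exponents. It equals one for all orthonormal filters, including the Daubechies filters and the coiflets. A Lyapunov exponent may still equal one of the integer exponents contributed by polynomials. An eigenvalue whose exponent is an unrepeated Lyapunov exponent has no constant $C_k$, because its logarithm has Gaussian fluctuations of size $\sqrt{\log(1/T)}$. The key observation is that the two matrices generate the companion matrices of a polynomial and of the polynomial with squared zeros. This brings in the methods of Beukers and Heckman [3] for hypergeometric groups.

Section 2 reduces the eigenvalue problem to matrix products, and Section 3 determines the group. Multiplicities and fluctuations are treated in Section 4, and noisy data in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

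## 2 Scale-limited Signals on Short Windows

Let $\phi\in L^2(\mathbf R)$ be real, supported in $[0,L]$, with integral one, and let

$$\phi(t)=\sum_{k=0}^Lh_k\phi(2t-k),\qquad h_0h_L\ne0. \tag{2.1}$$

We assume throughout that no nonzero sequence satisfies $\sum_k c_k\phi(t+k)=0$ on $\mathbf R$. This holds for orthonormal translates. The translates form a Riesz basis of the scale-limited space $\mathcal P_0$, and those with $0\le k<L$ are linearly independent on $[0,1]$ [10], [12]. Write

$$h(z)=\sum_k h_kz^k=(1+z)^pq(z),\qquad q(z)=\sum_{k=0}^n q_kz^k,\qquad q(-1)\neq0 ,$$

so that $n=L-p$ and $h(1)=2$. We call $q$ the *reduced filter*.

By Jia and Wang [8], linear independence holds if and only if $h(z)$ and $h(-z)$ are coprime and $h(-z)$ does not vanish on any cycle of $z\mapsto z^2$ other than $\{1\}$. Hence $q$ is *admissible* in the following sense.

- **(Q1)** $q$ is real, $q(0)\ne0$ and $q(1)\ne0$.
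- **(Q2)** $q(z)$ and $q(-z)$ are coprime.
- **(Q3)** No nonempty set of zeros of $q(-z)$ is mapped into itself by squaring.

Let $I=[x-T,x+T]$, and let $H$ project onto $\mathcal P_0$ and then restrict to $I$. We denote the eigenvalues of $HH^*$ by $\lambda_0\ge\lambda_1\ge\cdots$ and the norm of $L^2(I)$ by $\|\cdot\|_I$. After a dilation and a translation, the choices of scale $J=0$ and center $x\in(0,1)$ cover every scale and every center off the grid.

Identify $\mathbf R^n$ with the polynomials of degree less than $n$, and define two $n\times n$ matrices by

$$q(z)u(z)=(A_0u)(z^2)+z\,(A_1u)(z^2). \tag{2.2}$$

Define $L\times L$ matrices $M_0,M_1$ in the same way from $h$. For $\Phi(t)=(\phi(t+k))_{0\le k<L}$, equation (2.1) reads

$$\Phi\big((t+\epsilon)/2\big)=M_\epsilon\Phi(t),\qquad t\in[0,1],\quad\epsilon\in\{0,1\}. \tag{2.3}$$

The next lemma is well known; see [5], [15].

**Lemma 1** *The matrices $A_\epsilon$ and $M_\epsilon$ are invertible. In a common basis, $M_0$ and $M_1$ are block triangular, with diagonal blocks $1,2^{-1},\dots,2^{1-p}$ and $A_\epsilon$.*

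**Proof:** If $A_\epsilon u=0$, then $q(z)u(z)=\pm q(-z)u(-z)$. By (Q2), $q(-z)$ divides $u$, so $u=0$.

Let $A^g_\epsilon$ be the matrices of a polynomial $g$. From (2.2),

$$A^{(1+z)g}_\epsilon\big((1-z)v\big)=(1-z)A^g_\epsilon v,\qquad \big(A_\epsilon^{(1+z)g}u\big)(1)=g(1)u(1).$$

Apply this $p$ times. The multiples of $(1-z)^i$, $0\le i\le p$, form an invariant flag with the stated blocks. □

Let $\epsilon_1,\epsilon_2,\dots$ be the binary digits of $x$. They are independent fair bits when $x$ is uniform. Let $I_j(x)$ be the dyadic interval of length $2^{-j}$ containing $x$, and put

$$Y_j=M_{\epsilon_j}^T\cdots M_{\epsilon_1}^T .$$

For $f=\sum_k c_k\phi(\cdot+k)\in\mathcal P_0$, put $Ef=(c_0,\dots,c_{L-1})$. Singular values are denoted by $s_1\ge s_2\ge\cdots$.

**Lemma 2** *Let $I\subset[0,1]$ and $2^{-j}\le T<2^{1-j}$, and let $m$ be the least integer with $I\subset I_{j-m}(x)$. There is a constant $K$, depending only on $\phi$, such that*

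$$K^{-1}2^{-j}|Y_jEf|^2\le\|f\|_I^2\le K^{m+1}2^{-j}|Y_jEf|^2,\qquad f\in\mathcal P_0, \tag{2.4}$$

$$K^{-1}2^{-j}s_{k+1}(Y_j)^2\le\lambda_k\le K^{m+1}2^{-j}s_{k+1}(Y_j)^2,\qquad 0\le k<L. \tag{2.5}$$

*The other eigenvalues vanish. As $T\to0$, $m$ is bounded in probability for uniform $x$, and $m=O(\log j)$ for almost every $x$.*

**Proof:** The matrix $\Gamma=\int_0^1\Phi\Phi^T$ is positive definite. By (2.3),

$$\int_{I_j(x)}f^2=2^{-j}(Y_jEf)^T\,\Gamma\,(Y_jEf).$$

We have $I_j(x)\subset I\subset I_{j-m}(x)$, and $Y_j$ differs from $Y_{j-m}$ by $m$ invertible factors from a fixed set. This gives (2.4). Since $E$ is bounded and onto, the min-max principle gives (2.5) and the rank.

If $m>m_0$, then $x$ is within $2^{1-j}$ of $2^{m_0-j}\mathbf Z$. This event has probability at most $2^{2-m_0}$. Taking $m_0=\lceil2\log_2j\rceil$ and using the Borel–Cantelli lemma proves the last assertion. □

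We use the multiplicative ergodic theorem in the following standard form [1]. Extend the digits to a two-sided sequence $\boldsymbol\epsilon$ with shift $\theta$. The limits of $-j^{-1}\log_2s_k(Y_j)$ exist almost surely and are constant. There is a measurable invariant splitting of $\mathbf R^L$ into spaces $\mathcal E_\gamma(\boldsymbol\epsilon)$, on which $Y_j$ scales lengths by $2^{-j\gamma+o(j)}$. The dimension of $\mathcal E_\gamma$ is the multiplicity of the limit $\gamma$. Any constant invariant subspace is the sum of its intersections with the $\mathcal E_\gamma$, and the splitting induces that of the quotient. In particular, the exponents of a block triangular product are those of its diagonal blocks.

Define the *Lyapunov exponents* of the reduced filter by

$$\chi_i=-\lim_{j\to\infty} j^{-1}\log_2s_i(A_{\epsilon_1}\cdots A_{\epsilon_j}),\qquad 1\le i\le n.$$

Let $\gamma_0\le\dots\le\gamma_{L-1}$ be the list $0,1,\dots,p-1,\chi_1,\dots,\chi_n$ in increasing order.

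**Theorem 1** *For almost every $x$,*

$$\lambda_k=T^{1+2\gamma_k+o(1)}\quad\text{as }T\to0,\qquad 0\le k<L.$$

*If $n\geq1$, then $\sum_i\chi_i=\frac12\big(n-\log_2|\mathrm{Res}(q(z),q(-z))|\big)$.*

**Proof:** The first assertion follows from Lemmas 1 and 2 and the facts just quoted. By the law of large numbers, $\sum_i\chi_i=-\frac12\log_2|\det A_0\det A_1|$. Up to sign, the resultant is the determinant of

$$(u,v)\mapsto q(z)u(z)+q(-z)v(-z)=\big(A_0(u+v)\big)(z^2)+z\big(A_1(u-v)\big)(z^2).$$

Its modulus is therefore $2^n|\det A_0\det A_1|$. □

Theorem 1 does not tell us whether the $\chi_i$ are different. This is the main difficulty, and we turn to it next.

## 3 The Group of the Reduced Filter

Let $q$ be any admissible polynomial of degree $n\geq1$, and put

$$d=\gcd\{k:q_k\ne0\}.$$

By (Q2), $d$ is odd. Let $G$ be the group generated by $A_0$ and $A_1$, acting on the space $V$ of complex polynomials of degree less than $n$. Let $a_1,\dots,a_n$ be the zeros of $q(-z)$, and define

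$$P(z)=\prod_i(z-a_i),\qquad D(z)=\prod_i(z-a_i^2).$$

Then $q(z)P(z)=q_nD(z^2)$. Let $\ell(u)$ be the coefficient of $z^{n-1}$ in $u$. The companion matrices of $P$ and $D$ are

$$Bu=zu-\ell(u)P,\qquad Cu=zu-\ell(u)D.$$

Neither has a nonzero invariant subspace in $\ker\ell$, since each acts there as multiplication by $z$.

**Lemma 3** *We have*

$$B=A_1^{-1}A_0,\qquad C=A_0B^2A_0^{-1}. \tag{3.1}$$

*Hence $G$ contains $R=B^{-1}C$, which has the form*

$$Ru=u+\ell(u)w,\qquad w=B^{-1}(P-D)\ne0. \tag{3.2}$$

**Proof:** Extend (2.2) to all polynomials. Then

$$A_1(zu)=A_0u,\qquad A_0(zu)=zA_1u,\qquad A_1P=0,\qquad A_0P=q_nD.$$

Also $\ell(A_1u)=q_n\ell(u)$ for $u\in V$. It follows that $A_1B=A_0$ and $A_0B=CA_1$, which gives (3.1). Finally, $P\ne D$ by (Q3). □

A group generated by two companion matrices is a hypergeometric group [3]. The subgroup $\langle B,C\rangle$ may be reducible, and it may preserve a form that $G$ does not preserve. We therefore adapt the arguments of [3] to $G$, using the conjugacy in (3.1). The first part of the next lemma is contained in [15].

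**Lemma 4** *The group $G$ is irreducible. If it permutes the summands of a decomposition $V=V_1\oplus\dots\oplus V_k$ into nonzero subspaces, then $k$ divides $d$.*

**Proof:** Let $W\ne0$ be invariant, and let $g$ be its monic element of least degree. Invariance under $B$ makes $W$ an ideal of $\mathbf C[z]/(P)$. Thus $g$ divides $P$ and is the characteristic polynomial of $B$ on $V/W$. For the same reason, $g$ is the characteristic polynomial of $C$ on $V/W$. By (3.1), its zero set is mapped onto itself by squaring. So $g=1$ by (Q3), and $W=V$.

Now let $\sigma$ and $\tau$ be the permutations of the summands induced by $B$ and $C$. Call an index $i$ *active* if $\ell(V_i)\ne0$. Every cycle of $\sigma$ or $\tau$ contains an active index, since otherwise its summands would span an invariant subspace in $\ker\ell$.

If $u\in V_i$ and $\ell(u)=1$, then $w=Ru-u$. Either $RV_i=V_i$ and $w\in V_i$, or $RV_i=V_{i'}$ with $i'\ne i$ and $w$ has nonzero components exactly in $V_i$ and $V_{i'}$. Hence there are at most two active indices.

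If there is one, $\sigma$ is a $k$-cycle. If there are two, $R$ exchanges them and fixes the other summands. The numbers of cycles of $\sigma$ and $\tau$ then differ by one, and both are at most two. Since $\tau$ is conjugate to $\sigma^2$, it has at least as many cycles as $\sigma$. So $\sigma$ is again a $k$-cycle.

Consequently, $B$ is similar to $e^{2\pi i/k}B$. As $P(0)\ne0$, the polynomial $P$ involves only powers of $z^k$. □

We need the theorem of Kazhdan–Margulis, Gabber and Beukers–Heckman [9, Theorem 1.4]. It states that a connected semisimple irreducible subgroup of $GL(V)$, normalized by an element $R$ with $\operatorname{rank}(R-\mathrm{Id})=1$, is $SL(V)$, $SO(V)$ or $Sp(V)$.

**Theorem 2** *Let $q$ be admissible with $n\ge2$ and $d=1$. The Zariski closure of the commutator subgroup of $G$ is $SL(V)$, unless all of the following hold:*

1. *$n\ge4$ is even and $z^nq(1/z)=q(z)$;*
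2. *$P$ and $D$ are coprime;*
3. *$q(z)D(z)\equiv\kappa P(z^2)\pmod{P(z)}$ for a constant $\kappa$.*

*If they hold, the closure is the symplectic group of a real alternating form, which $G$ preserves up to scalars.*

**Proof:** *Step 1: the possible groups.* Let $\mathbf G$ be the Zariski closure of $\mathbf C^*G$, and $\mathbf G^0$ its identity component. By Clifford's theorem, $V$ is a semisimple $\mathbf G^0$-module whose isotypic components are permuted by $G$. Lemma 4 shows that there is only one component. Thus $V=W\otimes W'$, where $\mathbf G^0$ acts irreducibly on $W$ and trivially on $W'$, and every element of $\mathbf G$ is a tensor product. Write $R=X\otimes X'$.

Suppose both factors have dimension at least two. For each nonzero $e\in W'$, the hyperplane $\ker\ell$ contains some $u\otimes e\ne0$. This vector is fixed by $R$, so $e$ is an eigenvector of $X'$. Hence $X'$ is scalar, and likewise $X$. This contradicts (3.2).

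Therefore either $G$ is finite modulo scalars, or $\mathbf G^0$ is irreducible. In the latter case its commutator subgroup $S$ is connected, semisimple, irreducible and normalized by $R$. So $S$ is $SL(V)$, $Sp(V)$, or $SO(V)$ with $n\ge3$.

*Step 2: invariant forms.* Suppose $G$ preserves a nondegenerate bilinear form $\omega$ up to a character $\nu$. Suppose also that $\omega$ is not identically zero on $\ker\ell$, which is automatic for $n\ge3$.

Since $R$ fixes $\ker\ell$, we have $\nu(R)=1$. By (3.1), $\nu(R)=\nu(B)$. Thus $B$, $C$ and $R$ preserve $\omega$ exactly. For $v\in\ker\ell$, the identity $\omega(Ru,v)=\omega(u,v)$ gives $\omega(w,v)=0$. Hence

$$\omega(w,\cdot)=c\,\ell,\qquad c\neq0. \tag{3.3}$$

*Step 3: the finite and orthogonal cases are impossible.* If $G$ is finite modulo scalars, the real matrices $|\det g|^{-1/n}g$, $g\in G$, form a finite group and preserve a positive definite form. If $S=SO(V)$, then $G$ preserves its form up to scalars. In both cases Step 2 applies with a symmetric $\omega$.

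Take $u$ with $\ell(u)=1$ and expand $\omega(Ru,Ru)=\omega(u,u)$. By (3.3), we get $\ell(w)=-2$, so $\det R=-1$. By (3.1), $\det B=\det R$. An orthogonal matrix with determinant $-1$ has the eigenvalue $-1$. Thus $P(-1)=0$, that is, $q(1)=0$, contrary to (Q1).

So $S$ is $SL(V)$ or $Sp(V)$, and $\mathbf G=\mathbf C^*S$. The closure of $[G,G]$ is $[\mathbf G,\mathbf G]=S$.

*Step 4: the symplectic case.* The two groups agree when $n=2$. Suppose $n\ge4$ and $S=Sp(\omega)$. By Step 2, $B$ is symplectic, so its characteristic polynomial is palindromic and condition 1 holds. By (3.3),

$$\omega(B^iw,v)=c\,\ell(B^{-i}v).$$

The functionals $\ell B^{-i}$ span the dual of $V$, because $\ker\ell$ contains no nonzero invariant subspace. So $w$ is a cyclic vector of $B$. This means that $P-D$ is coprime to $P$, which is condition 2. The same formula shows that a nondegenerate form preserved by $B$ and $C$ is unique up to a scalar.

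Now assume only conditions 1 and 2. Then $P$ and $D$ are palindromic. Put $u^*(z)=z^{n-1}u(1/z)$ and

$$\omega_0(u,v)=\sum_{P(a)=0}\operatorname*{Res}_{z=a}\frac{u^*v}{PD}=-\sum_{D(b)=0}\operatorname*{Res}_{z=b}\frac{u^*v}{PD}. \tag{3.4}$$

The two sums agree because $\deg u^*v\le2n-2$. The first shows that $\omega_0$ is real, nondegenerate and preserved by $B$. The second shows that it is preserved by $C$. As $G=\langle A_0,B\rangle$, we conclude that $S=Sp(V)$ if and only if $A_0$ preserves $\omega_0$ up to a scalar.

Modulo $P$, equation (2.2) and condition 1 give

$$(A_0v)(z^2)\equiv\tfrac12q(z)v(z),\qquad (A_0u)^*(z^2)\equiv\tfrac12z^{-1}q(z)u^*(z).$$

By (Q2), squaring maps the zeros of $P$ one-to-one onto those of $D$. Replace $z$ by $z^2$ in the second sum of (3.4), and use $q_nD(z^2)=q(z)P(z)$. We obtain

$$\omega_0(A_0u,A_0v)=-\frac{q_n}2\sum_{P(a)=0}\operatorname*{Res}_{z=a}\frac{q(z)\,u^*(z)v(z)}{P(z^2)P(z)}. \tag{3.5}$$

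This is a multiple of $\omega_0$ exactly when $q(z)/P(z^2)\equiv\kappa/D(z)\pmod P$, which is condition 3. □

**Corollary 1** *Let the translates of $\phi$ be orthonormal and $n\ge1$. Then $d=1$, and the Zariski closure of $G$ contains $SL(V)$.*

**Proof:** Orthonormality gives $|h(z)|^2+|h(-z)|^2=4$ for $|z|=1$, and hence $p\geq1$. Suppose $q(z)=r(z^d)$ with $d\ge3$. For $y=z^d$ and $c=\operatorname{Re}z$, we have

$$(2+2c)^p|r(y)|^2+(2-2c)^p|r(-y)|^2=4 .$$

For all but finitely many $y$ on the circle, $r(\pm y)\ne0$ and the $d$ roots of $z^d=y$ have distinct real parts. The left side is strictly convex in $c$ if $p\ge2$, so it cannot equal 4 at three points. Thus $p=1$, and the left side is constant in $c$. This forces $|r|=1$ on the circle. Since $r(0)\ne0$, $r$ is constant, a contradiction.

The only real, compactly supported, symmetric orthonormal scaling function is the Haar function [4, Theorem 8.1.4], which has $n=0$. So condition 1 of Theorem 2 fails. The case $n=1$ is trivial. □

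## 4 Separation and Fluctuation of the Eigenvalues

We use the following results on random matrix products, due to Gol'dsheid–Margulis [7] and Gol'dsheid–Guivarc'h [6], in the form given for reductive groups in [2, Chapters 10 and 13].

Let independent, identically distributed matrices take finitely many values, which generate a Zariski dense subgroup of $GL_n(\mathbf R)$ or of the group of real symplectic similitudes, with $n\geq2$. Then the Lyapunov vector lies in the open Weyl chamber. The logarithms of the singular values satisfy a central limit theorem, and the support of the limit law contains the semisimple part of the Cartan subspace. For these two groups, this means that the $n$ exponents are distinct and each $\log s_i$ has positive limiting variance.

These results apply to $A_0,A_1$ under the hypotheses of Theorem 2. Indeed, multiplying both matrices by a constant so that $|\det A_0|\ne1$ makes their group Zariski dense in one of the two groups, and it only shifts the exponents.

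**Theorem 3** *Let $n\geq1$. Every value in the list $\chi_1,\dots,\chi_n$ occurs exactly $d$ times. In particular, if the translates of $\phi$ are orthonormal, then*

$$\chi_1<\chi_2<\dots<\chi_n .$$

**Proof:** The case $d=1$ follows from Theorem 2, and Corollary 1 shows that it includes the orthonormal case.

In general, write $q(z)=r(z^d)$. The degrees present in $r$ have greatest common divisor one. Since $d$ is odd, $r$ inherits (Q1) and (Q2). It also inherits (Q3), because the preimage under $z\mapsto z^d$ of a set stable under squaring is stable under squaring. So the matrices $A'_0,A'_1$ of $r$ have $n/d$ distinct exponents.

Split $\mathbf R^n$ into the orthogonal blocks $\{z^iv(z^d):\deg v<n/d\}$, $0\le i<d$. By (2.2),

$$A_\epsilon\big(z^iv(z^d)\big)=z^{i'}(A'_\eta v)(z^d),\qquad\text{where } i+\eta d=2i'+\epsilon,\quad\eta\in\{0,1\}.$$

Thus $A_\epsilon$ permutes the blocks. Follow one block under $A_{\epsilon_j}\cdots A_{\epsilon_1}$. At each step $\eta\equiv i+\epsilon\pmod2$, and the current index $i$ depends only on earlier digits. The successive values of $\eta$ are therefore independent fair bits, and each block contributes one copy of the exponents of $r$. Reversing the order of the factors does not change the law of the product. □

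**Theorem 4** *Suppose $\gamma_k$ occurs only once in the list $\gamma_0,\dots,\gamma_{L-1}$. Let $x$ be uniform on $(0,1)$, and put $Z_k(T)=\log\big(\lambda_k/T^{1+2\gamma_k}\big)$. As $T\to0$, the following hold.*

1. *If $\gamma_k\in\{0,\dots,p-1\}$, then $Z_k(T)$ is bounded in probability.*
2. *If $\gamma_k$ is one of the $\chi_i$, then $Z_k(T)/\sqrt{\log(1/T)}$ converges in law to a centered Gaussian with positive variance.*

**Proof:** Choose measurable orthonormal bases of the spaces $\mathcal E_\gamma(\boldsymbol\epsilon)$, and let them be the columns of $X(\boldsymbol\epsilon)$. The matrix $X(\theta^j\boldsymbol\epsilon)^{-1}Y_jX(\boldsymbol\epsilon)$ is block diagonal, with a scalar block $y_j$ belonging to $\gamma_k$. Almost surely, its $(k+1)$st singular value is $|y_j|$ for all large $j$. The law of $X(\theta^j\boldsymbol\epsilon)$ does not depend on $j$. Hence $\log s_{k+1}(Y_j)-\log|y_j|$ is bounded in probability.

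The exponent $\gamma_k$ belongs to exactly one diagonal block of Lemma 1, and $\mathcal E_{\gamma_k}$ projects onto the corresponding line for that block. Measuring lengths in that block changes $\log|y_j|$ by a term $\xi(\theta^j\boldsymbol\epsilon)-\xi(\boldsymbol\epsilon)$, with $\xi$ measurable. This term is also bounded in probability.

Apply the first paragraph to the block as well, and then use (2.5). Up to terms bounded in probability, $\log\lambda_k$ equals

$$-j(1+2\gamma_k)\log2\qquad\text{or}\qquad -j\log2+2\log s_i(A_{\epsilon_1}\cdots A_{\epsilon_j})$$

in the two cases. Since $\log T=-j\log2+O(1)$, part 1 follows.

In part 2, we have $d=1$ by Theorem 3. For $n\ge2$, use the central limit theorem quoted above. For $n=1$, we have $A_\epsilon=q_\epsilon$, and $|q_0|\ne|q_1|$ because $q(\pm1)\ne0$. The classical central limit theorem then applies. □

## 5 Regularized Extrapolation from Short Noisy Segments

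The reconstructable subspace of [11] is $(\ker E)^\perp$, the same for every window inside $[0,1]$. Noise makes the answer depend on the window. Suppose we observe $g=f+e$ on $I$, where

$$f\in\mathcal P_0,\qquad\|f\|\le1,\qquad\|e\|_I\le\delta=T^{1/2+\beta}.$$

The root mean square noise is then at most of order $T^\beta$. As in [11], let $f^*\in\mathcal P_0$ minimize $\|f^*\|^2+\mu\|f^*-g\|_I^2$. We take $\mu=\delta^{-2}$. Define

$$\mathcal N_\beta(x)=\{f\in\mathcal P_0:\|f\|_I=o(\delta)\text{ as }T\to0\},$$

and let $\mathcal U_\beta(x)$ be its orthogonal complement in $\mathcal P_0$.

**Theorem 5** *For almost every $x$ and every $\beta\notin\{\gamma_0,\dots,\gamma_{L-1}\}$, the following hold.*

1. *The dimension of $\mathcal U_\beta(x)$ is $N=\#\{k:\gamma_k<\beta\}$.*
2. *As $T\to0$, $f^*$ converges in $L^2(\mathbf R)$ to the orthogonal projection of $f$ onto $\mathcal U_\beta(x)$, uniformly in $f$ and $e$.*
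3. *If $u\in\mathcal P_0\setminus\mathcal U_\beta(x)$, no method estimates $\langle f,u\rangle$ with worst-case error tending to zero.*

**Proof:** Let $F=\bigoplus_{\gamma>\beta}\mathcal E_\gamma$. It consists of the vectors $c$ with $|Y_jc|=o(2^{-j\beta})$, so it depends only on $x$. By (2.4) and $m=O(\log j)$, we have $\mathcal N_\beta=E^{-1}F$. Moreover, $\|f\|_I=o(\delta)$ uniformly on the unit ball of $\mathcal N_\beta$. This proves part 1.

Let $\hat r_k\in\mathcal P_0$ be the orthonormal eigenfunctions of $H^*H$. Let $\Pi_T$ project onto the first $N$ of them, and let $\Pi$ project onto $\mathcal U_\beta$. By Theorem 1, $\mu\lambda_k\to\infty$ for $k<N$, and $\mu\lambda_k\to0$ for $k\ge N$. If $N\geq1$, unit vectors $f\in\mathcal N_\beta$ satisfy

$$\|\Pi_Tf\|^2\le\|f\|_I^2/\lambda_{N-1}\to0$$

uniformly. The two projections have the same finite rank, so $\|\Pi_T-\Pi\|\to0$.

The regularized solution is

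$$f^*=\sum_{k<L}\frac{\mu\lambda_k}{1+\mu\lambda_k}\langle f,\hat r_k\rangle\hat r_k+\sum_{k<L}\frac{\mu}{1+\mu\lambda_k}\langle e,\hat r_k\rangle_I\,\hat r_k .$$

The first sum is $\Pi_Tf+o(1)$. The functions $\hat r_k/\sqrt{\lambda_k}$ are orthonormal on $I$, so the second sum has norm at most $\max_k\sqrt{\mu\lambda_k}/(1+\mu\lambda_k)\to0$. This proves part 2.

For part 3, choose a unit vector $f\in\mathcal N_\beta$ with $\langle f,u\rangle\ne0$. For small $T$, both $f$ and $-f$ are consistent with the data $g=0$. □

By Theorem 3, the dimension of $\mathcal U_\beta$ for an orthonormal filter grows by exactly one at each threshold $\gamma_k$. The only exception is a jump of two when some $\chi_i$ belongs to $\{0,\dots,p-1\}$.

## 6 Examples

**Splines and Daubechies filters.** For B-splines, $n=0$ and the powers of $T$ are $1,3,\dots,2L-1$, as in the band-limited case. For the four-tap Daubechies filter, $p=2$ and $4q=(1+\sqrt3)+(1-\sqrt3)z$. Here $\chi_1=3/2$, and the powers are $1,3,4$. The variance in Theorem 4 for the last eigenvalue is $\log^2(2+\sqrt3)/\log2$.

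A real Daubechies filter with $2p$ taps has $p-1$ distinct Lyapunov exponents, for every choice of spectral factor. For six taps, Theorem 1 gives $\chi_1+\chi_2\approx4.595$.

**A symplectic filter.** Let $q=2^{1-p}(1+4z+11z^2+4z^3+z^4)/21$ with $p\geq1$. Then

$$P=z^4-4z^3+11z^2-4z+1,\qquad D=z^4+6z^3+91z^2+6z+1 .$$

With $s=z+1/z$, we have $s^2\equiv4s-9$ modulo $P$, and

$$z^{-2}q/q_4\equiv8s,\qquad z^{-2}D\equiv10s+80,\qquad z^{-4}P(z^2)\equiv30-40s .$$

At the zeros of $P$, $s=2\pm i\sqrt5$. So these zeros lie off the unit circle and are not zeros of $q$ or $D$. Hence $q$ is admissible and condition 2 of Theorem 2 holds. The function $\phi$ is bounded, being a B-spline convolved with a probability measure.

Condition 3 holds with $\kappa=-24q_4$. By (3.5), both matrices multiply $\omega_0$ by $12q_4^2$. The four exponents are distinct and satisfy

$$\chi_1+\chi_4=\chi_2+\chi_3=2p-4+\log_2147 .$$

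**Repeated exponents.** The filter $q=2^{1-p}(2+z^3)/3$ is admissible with $d=3$. Its matrices are irreducible, yet $\chi_1=\chi_2=\chi_3$.

A coincidence with a polynomial exponent can also occur. For $q=2^{-p}\big((1+\sqrt5)+(1-\sqrt5)z\big)$, with $p$ large enough that $\phi\in L^2$, we have $\chi_1=p-1$.

## 7 Conclusion

For real, compactly supported scaling functions with linearly independent translates, we determined the multiplicities of the Lyapunov exponents that govern extrapolation from a short window. They are all simple for orthonormal filters. The eigenvalues attached to unrepeated Lyapunov exponents fluctuate on a scale that has no band-limited counterpart.

The asymptotic results hold for almost every center, and make no claim about a prescribed one, such as the grid point used in [11]. We have not evaluated the individual exponents in general. Nor have we decided whether a Daubechies filter with more than four taps can have a Lyapunov exponent in $\{0,\dots,p-1\}$.
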